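# One Neuron per Token: Equivalence of Context and Parameter Updates under Arbitrary Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwaser et al. (2025) showed that, for one token, the effect of a context on a modern transformer can be reproduced by patching the MLP of each block. Their argument needs every block to have its own weights, and it gives a new patch for every token. We remove both restrictions for pre-norm transformers with gated MLPs. For one token, rewriting any single neuron in any layer reproduces the contextual output exactly, however often that layer is reused. For $N$ tokens with non-parallel states, one patch to any $N$ neurons and five helper neurons does the same. The result needs no genericity of the weights, and the patch has polynomially bounded entries. In the worst case $\max\{\min(N,d),\,Nd/(d+4)\}$ neurons are necessary, where $d$ is the model dimension. We also prove a general controllability theorem that contains the unified theorem of Goldwaser et al. and drops its input-controllability hypothesis.

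## 1 Introduction

A prompt changes what a language model does while leaving its weights untouched (Brown et al., 2020). One way to study this is to ask which change of weights would have had the same effect. Dherin et al. (2025) gave an exact answer for a vanilla transformer block. Goldwaser et al. (2025) extended it to deep models with gating and RMSNorm, by patching each block so that it reproduces its contextual hidden state.

That method treats every use of a weight matrix as a separate degree of freedom. In practice a matrix is reused at every token position, and in looped or recursive models it is also reused across depth (Giannou et al., 2023; Bae et al., 2025). A patch designed for one use then acts on all the others. Already for a block applied twice, it can be impossible to reproduce the intermediate states (Section 3.1).

We show that the final states can still be reproduced exactly. Our contributions are:

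- For one token, any one neuron absorbs the context of the whole network, at any depth and under any weight sharing (**Theorem 1**, Section 3.2).
- For $N$ tokens, any $N$ neurons and five helpers absorb it at all positions at once. The count is independent of the context length, the depth and the number of loops (**Theorem 2**, Section 3.3).
- We introduce *scale controllability* and *return controllability* and prove a unified theorem for networks with shared modules (**Theorem 3**, Section 4). It also yields patches confined to $N+1$ columns of one matrix (**Theorem 4**).
- We prove that the count $N+5$ is optimal in the worst case, up to the five helpers when $N\le d$ and up to a further factor $1+4/d$ in general (**Theorem 5**, Section 4.1).

## 2 Background

The closest work is Goldwaser et al. (2025). Their unified theorem concerns a block $v\mapsto v+g(f(v))$. If a patch to $f$ can imitate any change of input, and a patch to $g$ can produce any change of output, then the block can absorb a context for one token. Induction over untied layers gives their multi-layer theorem, and they observe that the last layer alone suffices in principle.

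Innocenti and Achour (2025) treat arbitrary positions and blocks, with a separate patch for each. Mazzawi et al. (2025) and Derehag (2026) fit reusable patches by regression, without a guarantee of exactness. Zeng et al. (2026) force prescribed argmax tokens with one neuron per position in the last MLP, assuming independent inputs. We prescribe entire hidden states, allow $N$ to exceed $d$, and let the neurons lie in any layers.

Jiang and Haghtalab (2025) used Brouwer's theorem to show that pre-norm layers are surjective. For a layer that is used once, this already lets one pull a target back through the later layers. We borrow their fixed-point idea. Under weight sharing the pullback is unavailable, because the later layers change with the patch.

Exact interpolation with shared weights has been studied for neural ODEs (Álvarez-López et al., 2024, 2026; Liu et al., 2026). There the whole vector field is designed and the points move independently. Here almost all weights are frozen and arbitrary, and attention couples the tokens.

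Three further ingredients have precedents. Triangular systems of ReLU ramps appear in Zhang et al. (2017), and Ruiz-Balet and Zuazua (2023) steer points one at a time with half-space gates. Madden and Thrampoulidis (2023) pass from a full-rank Jacobian to global interpolation by scaling. Taimeskhanov et al. (2026) analyze very large steering vectors, which persist along the residual stream.

## 3 Results: Exact Updates with Shared Weights

### 3.1 The Model

Fix $\varepsilon>0$ and write $\nu(x)=x/\sqrt{\|x\|^2+\varepsilon}$. RMSNorm is $\nu$ followed by an elementwise gain. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and write $\hat x=x/\|x\|$ and $s_+=\max(s,0)$.

A transformer applies $M$ residual updates $X\leftarrow X+B_\ell(X)$ to an array $X$ of token states in $\mathbb R^d$. Each update is a *call* to a stored module. Modules may be called any number of times, in any fixed order. We assume that every branch $B_\ell$ is continuous and bounded. This holds for pre-norm attention, dense MLPs and softly routed experts, which are continuous functions of normalized states in $\mathbb B$.

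A gated MLP acts on each token through $z=\nu(x)$:
$$
H(z)=\sum_j w_j\,\sigma(g_j\cdot z)\,(u_j\cdot z),\qquad 
F(z)=\begin{cases}H(z)&\text{(Llama style)},\\ m\odot\nu(H(z))&\text{(Gemma style)}.\end{cases}
$$
*Neuron* $j$ consists of the rows $g_j,u_j$ of $W_{\rm gate},W_{\rm up}$ and the column $w_j$ of $W_{\rm down}$. We assume that $m$ and the pre-norm gain $\gamma$ have no zero entries. In the notation, $\gamma$ is absorbed into the rows, so multiplying $\gamma$ by $\eta$ multiplies all $g_j,u_j$ by $\eta$. The symbols $\odot$ and $\oslash$ denote elementwise product and quotient.

The activation is continuous and satisfies
$$s\,\sigma(s)\ge0,\qquad\sigma(1)>0,\qquad\sup_s|\sigma(s)-s_+|<\infty .$$
ReLU, GELU and SiLU all qualify.

To *patch* a set of neurons is to change their $g_j,u_j,w_j$. In a Gemma-style MLP we may also multiply each of $\gamma$ and $m$ by a positive scalar. **A patch applies at every call and every position.**

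The patched model is run without the context on a finite batch of sequences. Let $N$ be the total number of positions, counting shared prefixes once in a causal model. Let $y_i$ be the final state at position $i$ of the original model with the context. A patch *absorbs the context at position $i$* if it produces exactly $y_i$ there. The logits then agree as well.

*Note (layerwise matching fails).* Take a block with a zero MLP, whose attention adds the mean of $\nu$ over the visible positions. Apply it twice to a query $x\ne0$ with the one-token context $-x$. The first pass leaves the query at $x$ and moves the context to $-x-\nu(x)$. The second pass moves the query by $\frac12[\nu(x)-\nu(x+\nu(x))]\neq0$. Without context, a patched block that fixes $x$ on the first pass also fixes it on the second. So no patch, of any rank, reproduces both hidden states.

### 3.2 A Single Token

**Theorem 1 (One-Neuron Equivalence).** *Fix a position and any neuron of any gated MLP. Suppose that the first call of this MLP receives a nonzero input at that position. Then a patch to this neuron absorbs the context at that position.*

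*Proof.* Let $x$ be the embedding at the position, $y$ the target, and $z$ the normalized input of the first call. None of them depends on the patch.

*Llama style.* Set the neuron's rows to $g=u=z/\|z\|^2$. Its activation $\phi(z')=\sigma(g\cdot z')(g\cdot z')$ is nonnegative everywhere, and $\phi(z)=\sigma(1)$. Give it the output vector $w$. Summing the residual updates, the final state is
$$x+B(w)+S(w)\,w. \tag{1}$$
Here $S(w)$ is the sum of the neuron's activations at this position over all calls, and $B(w)$ is the sum of all other contributions. Both are continuous in $w$. Moreover $S(w)\ge\sigma(1)$, and $\|B(w)\|\le\beta$ for a constant $\beta$ independent of $w$. The map
$$w\mapsto \frac{y-x-B(w)}{S(w)}$$
therefore sends the closed ball of radius $(\|y-x\|+\beta)/\sigma(1)$ into itself. Brouwer's theorem gives a fixed point, and there (1) equals $y$.

*Gemma style.* For $\eta\in(0,1]$, multiply $\gamma$ by $\eta$ and $m$ by $\sqrt\varepsilon/\eta$. Choose the neuron's rows so that after this rescaling they equal $z/\|z\|^2$. Give it the output vector $\eta\,w\oslash m$, where $m$ is the original gain. Then $H=\eta(\phi\,w\oslash m+r_\eta)$, and the contribution $r_\eta$ of the other neurons is bounded uniformly in $\eta$. The branch equals
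$$\mu\,(\phi\,w+m\odot r_\eta),\qquad \mu=(1+\|H\|^2/\varepsilon)^{-1/2}\in(0,1].$$
So (1) holds with $S$ the sum of the values $\mu\phi$, and with $\beta$ independent of $w$ and $\eta$. On the ball of radius $2(\|y-x\|+\beta)/\sigma(1)$ we have $\mu\ge\frac12$ once $\eta$ is small. Then $S\geq\sigma(1)/2$, and the same fixed-point argument applies. ∎

*Note.* The patch changes one row or column in each of three matrices, all in one layer. It needs no nonvanishing condition on the coordinates of the MLP output. Positivity is what handles the sharing: later calls can add to the neuron's total activation but cannot cancel it.

### 3.3 Extension to Many Tokens

Select any nonempty set of stored gated MLPs, and number their calls $t=1,\dots,T$ in order of execution. Call $t$ uses the MLP $k(t)$. Put $A=k(1)$ and $\Omega=k(T)$, which may coincide. Reserve any four neurons of $A$ and one further neuron of $\Omega$ as *helpers*. Let $z_1,\dots,z_N$ be the normalized inputs of call 1. They do not depend on the patch.

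**Theorem 2 (Many-Token Equivalence).** *Let $d\ge5$, and suppose that $z_1,\dots,z_N$ are nonzero and pairwise linearly independent.*

*(a) Choose any $N$ non-helper neurons in the selected MLPs. A single patch to these neurons and the five helpers absorbs the context at all $N$ positions. Its entries can be taken polynomially bounded, in the sense of Lemma 2.*

*(b) More generally, choose disjoint sets $J_1,\dots,J_N$ of non-helper neurons in the selected MLPs, and subspaces $V_j\subseteq\mathbb R^d$ with $\sum_{j\in J_i}V_j=\mathbb R^d$ for each $i$. There are a three-dimensional subspace $E$ and a patch to these neurons and the helpers that absorbs the context at all positions, such that:*

- *in every MLP, $\Delta W_{\rm gate}$ and $\Delta W_{\rm up}$ have rank at most three;*
- *$\Delta w_j\in V_j+E$, where for a helper $V_j$ means the sum of the subspaces chosen in its MLP. In Gemma style, read $m\odot\Delta w_j$ for $\Delta w_j$.*

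The proof sends all states far from the origin, where the bounded frozen branches barely affect their directions. The states then follow a simpler system, which we call a *skeleton*:
$$
a_i^1=\Phi_{k(1)}(z_i;\xi),\qquad a_i^t=a_i^{t-1}+\Phi_{k(t)}(\hat a_i^{t-1};\xi). \tag{2}
$$
Here $\Phi_k$ is the large-scale limit of the patched MLP $k$, and $\xi$ is a parameter. In our skeleton each token waits at its own point until a designated neuron moves it to a common ray. A helper then walks it back along that ray to the origin, where $\xi$ controls its final position.

*Proof.* We prove (b). Singletons with $V_j=\mathbb R^d$ give (a), whose size bound is proved in Appendix B.

**Step 1: Order the tokens and neurons.** Choose $b,b'\in\mathbb R^d$ such that the numbers $s_i=b\cdot z_i$ are nonzero and the slopes $\tau_i=(b'\cdot z_i)/s_i$ are distinct. By hypothesis, this excludes only the zeros of finitely many nonzero polynomials in $(b,b')$. Relabel the positions and choose thresholds so that
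$$\tau_1<\kappa_1<\tau_2<\dots<\tau_N<\kappa_N .$$
Since $d\ge5$, there are orthonormal vectors $e,e',p$ orthogonal to $b$ and $b'$. Let $E$ be their span, and put $K=2/\min_i s_i^2$.

In each $J_i$ choose a *leader*: a member whose MLP has the latest first call. Let $t_i$ be that first call. Relabel the sets so that $t_1\le\dots\le t_N$.

**Step 2: Define the skeleton.** Write $s=b\cdot z$ and $s'=b'\cdot z$. Give the helpers in $A$ the features
$$s_+s,\qquad s_+s',\qquad(-s)_+s,\qquad(-s)_+s' .$$
Their span contains $s^2$ and $ss'$. Give the helper in $\Omega$ the feature
$$\rho(z)=\big((p-e)\cdot z\big)_+\,\big((p+e)\cdot z\big),$$
which satisfies $|\rho|\le1$ on $\mathbb B$. For $j\in J_i$ define
$$
\psi_j(z)=\begin{cases}(\kappa_is-s')_+\,s+(-s)_+(\kappa_is-s')&\text{if $j$ is in }A,\\ \big((\kappa_ie-e')\cdot z\big)_+\,(e\cdot z)&\text{otherwise.}\end{cases}
$$
In the first case, neuron $j$ supplies the first summand and the helpers supply the second. Set
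$$
\Phi_k(z;\xi)=\mathbf 1_{k=A}\,K(s^2e+ss'e')-\mathbf 1_{k=\Omega}\,\rho(z)\,p+\sum_{j\text{ in }k}(c_j+\xi_j)\,\psi_j(z). \tag{3}
$$
The sum is over the chosen non-helper neurons of MLP $k$. The parameters are $\xi_j\in V_j+E$. The vectors $c_j\in E$ are zero except for leaders, for which Step 3 determines them.

The waiting point of token $l$ is
$$q_l=Ks_l^2(e+\tau_le')-\mathbf 1_{A=\Omega}\,\rho(z_l)\,p\ \in E\setminus\{0\}.$$
Call a function *flat* at a point if it vanishes there to second order. We use four facts.

1. For $j\in J_i$ in $A$, checking both signs of $s_l$ gives $\psi_j(z_l)=s_l|s_l|(\kappa_i-\tau_l)_+$. This is zero if $i<l$ and nonzero if $i\ge l$.
2. Every feature built from $s,s'$ is flat on $E$, since $s=s'=0$ there.
3. Near $\hat q_l$ we have $\rho=0$, because $(p-e)\cdot q_l\le-1$. For $j\in J_i$ outside $A$, the function $\psi_j$ is smooth near $\hat q_l$, and $\psi_j(\hat q_l)=(Ks_l^2/\|q_l\|)^2(\kappa_i-\tau_l)_+$. It vanishes near $\hat q_l$ if $i<l$ and is positive there if $i\ge l$.
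4. Every $\psi_j$ is flat at $p$. The function $x\mapsto\rho(\hat x)-1$ is flat at positive multiples of $p$, since nearby $\rho(\hat x)=(p\cdot\hat x)^2-(e\cdot\hat x)^2$.

**Step 3: Close the trajectories.** Let $n(t)$ count the calls of $\Omega$ after call $t$. Then $n(t)\ge1$ for $t<T$, and $n(T)=0$. We choose the leaders' vectors so that, at $\xi=0$,
$$
a_l^t=\begin{cases}q_l&1\le t<t_l,\\ n(t)\,p&t_l\le t\le T.\end{cases} \tag{4}
$$

Suppose $t<t_l$. A leader used in call $t$ belongs to a set $J_i$ with $t_i\le t<t_l$, so $i<l$. By Facts 1–3, call 1 sends token $l$ to $q_l$, and the other calls before $t_l$ leave it there.

Suppose $t=t_l$, and let $I=\{i:t_i=t\}$. The leaders used in this call are exactly those of the sets $J_i$ with $i\in I$. Denote them by $j(i)$. By Facts 1 and 3, condition (4) reads
$$
q_l+\theta_l\sum_{i\in I}c_{j(i)}\,(\kappa_i-\tau_l)_+=n(t)\,p\qquad(l\in I), \tag{5}
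$$
where $\theta_l=s_l|s_l|$ if $t=1$, and $\theta_l=(Ks_l^2/\|q_l\|)^2$ otherwise. This system is triangular with nonzero diagonal, so it has a solution in $E$.

Suppose $t>t_l$. The token has direction $p$. By Facts 2 and 4, a call of $\Omega$ subtracts $p$ and any other call adds nothing. This proves (4). In particular, $a_l^t\ne0$ for $t<T$, and $a_l^T=0$.

**Step 4: Control the endpoints.** The inputs of call 1 are fixed, and Facts 2–4 give differentiability at all later inputs. Let $\delta_l^t$ be the differential of $a_l^t$ at $\xi=0$. Then
$$
\delta_l^t=\delta_l^{t-1}+D_t\,\delta_l^{t-1}+\sum_{j\text{ in }k(t)}\psi_j(\text{input of token $l$ at call }t)\,\xi_j .
$$
Here $\delta_l^0=0$ and $D_1=0$, while for $t>1$ the matrix $D_t$ is the derivative of $x\mapsto\Phi_{k(t)}(\hat x;0)$ at $a_l^{t-1}$.

By Facts 2–4, $D_t=0$ unless $t=t_l$. The range of $D_{t_l}$ lies in $E$, because $\Phi_k(\cdot\,;0)$ takes values in $E$. The sum vanishes for $t>t_l$, and for $t\le t_l$ it involves only sets $J_i$ with $i\ge l$. So the derivative of $\xi\mapsto(a_l^T)_l$ is block triangular. It remains to show that each diagonal block is onto.

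When only the parameters of $J_l$ vary,
$$\delta_l^T=\sum_{j\in J_l}\alpha_j\,\xi_j+D_{t_l}\delta_l^{t_l-1}.$$
Every $\alpha_j$ is nonzero. For $j$ in $A$, it equals $\psi_j(z_l)$. Any other $j\in J_l$ is used at least once by time $t_l$, and each such use contributes $\psi_j(\hat q_l)>0$.

Given a vector in $\mathbb R^d$, choose $\xi_j\in V_j$ so that the first sum equals it. The remaining term lies in $E$. It does not involve the leader's parameter, since the leader is not used before $t_l$. We can therefore cancel it by adding a vector of $E$ to that parameter. Hence the derivative is onto.

**Step 5: Pass to the real network.** Each $\Phi_k$ is a sum of terms $W_j(\xi)(G_j\cdot z)_+(U_j\cdot z)$, one for each patched neuron. By Lemma 1 in Appendix A, the selected MLPs are scale-controllable with this skeleton. Steps 3 and 4 show that the skeleton is return-controllable. Theorem 3 below now gives an exact patch.

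Finally, $W_j(\xi)\in V_j+E$. In $A$, the $G_j$ lie in $\operatorname{span}(b,b',p-e)$ and the $U_j$ lie in $\operatorname{span}(b,b',p+e)$. In the other MLPs they lie in $E$. The formulas in Lemma 1 give the stated rank and subspace constraints. ∎

*Note.* If the positions are those of a greedy continuation of the prompted model, the patched model generates that continuation with identical logits. No patch is recomputed, and attention between the generated tokens stays active.

*Note.* Part (b) trades the freedom of each neuron against their number. If all chosen neurons of an MLP share one subspace $V$, then its $\Delta W_{\rm down}$ has rank at most $\dim V+3$.

## 4 A General Framework for Shared Updates

We now let the selected modules be arbitrary tokenwise branches $x\mapsto F_k(\nu(x))$, with any class of allowed patches. We keep the notation $k(t)$, $T$ and $z_i$. Let $Z\subseteq\mathbb B$ be a compact set containing the $z_i$, and let $\Xi$ be the closed unit ball of a Euclidean space. A *skeleton* is a family of continuous maps $\Phi_k:Z\times\Xi\to\mathbb R^d$.

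**Definition 1 (Scale Controllability).** The selected modules are *scale-controllable* with skeleton $\Phi$ if to each $R\ge1$ and $\xi\in\Xi$ one can assign a patch so that the patched branches $F_k^R(z;\xi)$ are continuous on $Z\times\Xi$, and $F_k^R/R\to\Phi_k$ uniformly there as $R\to\infty$.

**Definition 2 (Return Controllability).** A skeleton is *return-controllable* if its trajectories (2) satisfy the following at $\xi=0$.

1. For $t<T$, each $a_i^t$ is nonzero, and $\hat a_i^t$ lies in the interior of $Z$ relative to $\mathbb B$.
2. Each $a_i^T$ is zero.
3. The map $\xi\mapsto a^T=(a_i^T)_i$ is differentiable, with derivative onto $(\mathbb R^d)^N$.

The frozen branches enter these conditions only through the $z_i$.

**Theorem 3 (Unified Theorem for Shared Modules).** *Suppose that the selected modules are scale-controllable with a return-controllable skeleton. Suppose also that the frozen branches executed after call 1 are continuous and bounded. Then every $Y\in(\mathbb R^d)^N$ is the output of the network under some patch. In particular, every context can be absorbed at all $N$ positions.*

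*Proof.* Let $L$ be a linear right inverse of the derivative in condition 3. Put $\xi=L\zeta$, where $\zeta$ ranges over the closed ball of radius $r$ in $(\mathbb R^d)^N$. Fix $r>0$ so small that, throughout this ball, $L\zeta\in\Xi$, condition 1 holds, and
$$\|a^T(L\zeta)-\zeta\|\le r/3 .$$

Let $X_R^t(\zeta)$ be the true array of states after call $t$, under the patch assigned to $(R,L\zeta)$. We claim that $X_R^t/R\to a^t$ uniformly in $\zeta$, and that $X_R^t$ is continuous for large $R$. For $t=1$ this follows from Definition 1.

Assume the claim for $t-1<T$. The input of call $t$ differs from $X_R^{t-1}$ by a continuous term bounded independently of $R$. By compactness, the $a_i^{t-1}$ are bounded away from zero. So the normalized inputs of call $t$ converge uniformly to the $\hat a_i^{t-1}$. These limits form a compact subset of the relative interior of $Z$, so the true inputs lie in $Z$ for large $R$. Definition 1 and the uniform continuity of $\Phi$ give the claim for $t$.

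The network output $\mathcal O_R(\zeta)$ differs from $X_R^T(\zeta)$ by another bounded continuous term. For large $R$ we therefore have $\|\mathcal O_R/R-a^T\|\le r/3$ and $\|Y\|/R\le r/3$. The continuous map
$$\zeta\mapsto\zeta-\frac{\mathcal O_R(\zeta)-Y}{R} \tag{6}$$
then sends the ball into itself. At a Brouwer fixed point, $\mathcal O_R(\zeta)=Y$. ∎

*Note.* The unified theorem of Goldwaser et al. follows from the case $N=T=1$, with $Z=\{z_1\}$ and $\Phi(z_1;\xi)=\xi$. Output controllability supplies a patch with $F^R(z_1;\xi)=R\xi$. No branch follows the block, so no regularity assumption is needed. Input controllability is never used.

A second application leaves the input weights untouched and does not require gating.

**Theorem 4 (Down-Projection Equivalence).** *Select one MLP of the form $F(z)=Wh(z)$, with $h$ continuous on $\mathbb B$, called any number of times. Let $S$ be a set of $N+1$ neurons, and let $p$ be a unit vector at which $h$ is differentiable. Suppose that the restricted activation vectors $h_S(z_1),\dots,h_S(z_N),h_S(p)$ are linearly independent. Then changing only the columns $S$ of $W$ absorbs the context at all $N$ positions.*

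*Proof.* Let $\phi_1,\dots,\phi_N,\phi_0$ be the linear combinations of the activations in $S$ that are dual to the points $z_1,\dots,z_N,p$. On $Z=\mathbb B$, put
$$\Phi(z;\xi)=\sum_{i=1}^N\big((T-1)p+\xi_i\big)\phi_i(z)-p\,\phi_0(z).$$
The branch $F^R=F+R\Phi$ differs from $F$ only in the columns $S$, which gives scale controllability.

At $\xi=0$ we have $a_i^t=(T-t)p$. For $t\ge2$, the derivative $D_t$ of $x\mapsto\Phi(\hat x;0)$ at $a_i^{t-1}$ has range in $\mathbb Rp$ and annihilates $p$. Hence $D_t^2=0$, and $\mathrm{Id}+D_t$ is invertible. Since $\Phi(p;\xi)$ does not depend on $\xi$, the differential of $a_i^T$ is $(\mathrm{Id}+D_T)\cdots(\mathrm{Id}+D_2)\,\xi_i$. The skeleton is thus return-controllable, and Theorem 3 applies. ∎

| Result | Tokens per patch | Sharing across depth | Parameters changed |
|---|---|---|---|
| Goldwaser et al. | 1 | none | every MLP, or the last one |
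| Theorem 1 | 1 | arbitrary | any one neuron |
| Theorem 2 | $N$ | arbitrary | any $N$ neurons and five helpers |
| Theorem 4 | $N$ | arbitrary | $N+1$ columns of one matrix |

*Table 1: Exact equivalences. For Gemma-style MLPs, Theorems 1 and 2 also rescale two gains per patched MLP.*

### 4.1 Limits of Sparse Updates

No theorem as general as Theorem 2 can use substantially fewer neurons.

**Theorem 5 (Lower Bound).** *Consider one block without positional encoding. Its attention is a single softmax head applied to $\nu(x)$, with all four projections equal to the identity. Its MLP is any Llama-style MLP with locally Lipschitz $\sigma$ for which $x\mapsto F(\nu(x))$ is a contraction. Take $N$ one-token queries whose embeddings are nonzero, pairwise linearly independent, and contained in a two-dimensional subspace. These queries satisfy the input hypothesis of Theorem 2. There is a context of $N(d+1)$ embedding vectors such that every MLP patch absorbing it at all $N$ queries changes at least*
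$$\max\Big\{\min(N,d),\ \frac{Nd}{d+4}\Big\}$$
*neurons.*

The proof is in Appendix C.

## 5 Conclusion

The equivalence between context and parameter updates survives the reuse of weights across depth and across positions, even where layerwise matching is impossible. Its worst-case cost is about one neuron per token, and those neurons can lie anywhere. One consequence for interpretability is that an exact patch at some location does not show that the model processes the context there.

### 5.1 Limitations

- **Finite batches.** The patch is exact on the $N$ given positions. It may change the model greatly on other inputs.
- **Existence.** The last step uses a fixed point in exact arithmetic. We bound the size of the patch but not the time needed to find it, and we report no experiments.
- **Architecture.** We use $\varepsilon>0$ in RMSNorm, as implementations do. After the first patched call, we do not cover hard expert routing or normalization of the residual stream itself, which some looped models use.

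### 5.2 Future Work

Theorem 5 uses queries in a plane. For queries in general position with $N\gg d$, parameter counting leaves room for about $N/3$ neurons. We do not know whether that count can be reached under arbitrary sharing.

## Appendix A: Proof of Scale Controllability

**Lemma 1 (Scale Controllability of Gated MLPs).** *Let $S$ be a set of neurons in a gated MLP, and let*
$$\Phi(z;\xi)=\sum_{j\in S}W_j(\xi)\,(G_j\cdot z)_+(U_j\cdot z)$$
*with each $W_j$ continuous. For $\lambda\ge1$ and $R=\lambda^3$, there are patches to $S$, continuous in $\xi$, with $F^R/R=\Phi+O(1/\lambda)$ uniformly on $\mathbb B\times\Xi$.*

*Proof.* In Llama style, take
$$\Delta g_j=\lambda G_j,\qquad\Delta u_j=\lambda U_j,\qquad\Delta w_j=\lambda W_j(\xi).$$
Since $\sigma(s)-s_+$ is bounded, $\lambda^{-1}\sigma(g_j\cdot z+\lambda G_j\cdot z)=(G_j\cdot z)_++O(1/\lambda)$. The other two factors, each divided by $\lambda$, are $U_j\cdot z+O(1/\lambda)$ and $W_j+O(1/\lambda)$. The unpatched neurons contribute $O(1)$. Multiplying and summing gives the claim.

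In Gemma style, take
$$\Delta g_j=\lambda^5G_j,\qquad\Delta u_j=\lambda U_j,\qquad\Delta w_j=\lambda W_j(\xi)\oslash m .$$
Then multiply $\gamma$ by $\lambda^{-4}$ and $m$ by $\sqrt\varepsilon\,\lambda^4$. The unpatched neurons now contribute $O(\lambda^{-4})$ to $H$. The same expansion gives $H=\lambda^{-1}\big(\Phi\oslash m+O(1/\lambda)\big)$, with $m$ the original gain. Hence
$$F^R=\lambda^4\,(1+\|H\|^2/\varepsilon)^{-1/2}\,m\odot H=\lambda^3\big(\Phi+O(1/\lambda)\big).\qquad∎$$

## Appendix B: Size of the Patch

**Lemma 2.** *In Theorem 2(a), let $\Lambda\ge2$ be an upper bound for all of the following:*

- *$N$, $d$, $M$, the MLP widths, $\varepsilon$, $1/\varepsilon$ and $\sup_s|\sigma(s)-s_+|$;*
- *the norms of the embeddings, the targets and the frozen branches;*
- *the absolute values of the weights, gains and reciprocal gains of the selected MLPs;*
- *$1/\|z_i\|$, and $1/\operatorname{dist}(z_i,\mathbb Rz_l)$ for $i\ne l$.*

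*Then the patch can be chosen with entries of size $\Lambda^{O(1)}$, where the exponent is an absolute constant.*

*Proof.* "Polynomial" will mean at most $\Lambda^{O(1)}$.

*The slopes.* Draw $b,b'$ as independent standard Gaussian vectors. Then $s_i$ has standard deviation at least $1/\Lambda$. Given $b$, the difference $\tau_i-\tau_l=b'\cdot(z_i/s_i-z_l/s_l)$ is Gaussian with standard deviation at least $1/(\Lambda\|b\|)$. Let $\Delta$ be the minimum of 1 and the gaps between slopes. A union bound gives a choice for which $\|b\|$, $\|b'\|$, all $1/|s_i|$ and $1/\Delta$ are polynomial.

Take $\kappa_i=\tau_{i+1}-\Delta/2$ for $i<N$, and $\kappa_N=\tau_N+\Delta/2$. Then $K$, $\|q_l\|$ and $|\theta_l|^{\pm1}$ are polynomial, and $\|q_l\|\ge2$.

*The output vectors.* Replace the right side of (5) by $n(t)p+\zeta_l$, where $\|\zeta_l\|\le r\le1$. Use the solution, which is affine in $\zeta$, as the vectors $c_j+\xi_j$ in (3). Write $W_i$ for the vector of the neuron in $J_i$. The system prescribes values of polynomial size, at the points $\tau_i$ with $i\in I$, for
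$$f(\tau)=\sum_{i\in I}W_i(\kappa_i-\tau)_+ .$$
The set $I$ is an interval of integers, and $f(\kappa_{\max I})=0$. For $i\in I$, the function $f$ is affine on $[\tau_i-\Delta/2,\kappa_i]$, and $\kappa_i-\tau_i\ge\Delta/2$. Therefore
$$\|f(\kappa_{i-1})\|\le\|f(\kappa_i)\|+2\|f(\tau_i)\|\qquad(i-1,\,i\in I).$$
Summing shows that all the values $f(\kappa_i)$ are polynomial. So are the slopes of $f$, and so are the $W_i$, which are differences of consecutive slopes.

*The scale.* Apply the patch of Lemma 1 with $\lambda=r^{-2}$. Fix a token $l$. Its reference point after call $t$ is $q_l$ if $t<t_l$, and $n(t)p+\zeta_l$ otherwise. Let $\mathcal E_t$ be the distance from this point to the true state divided by $R$, and put $\mathcal E_0=0$.

The embedding, the frozen branches, the constant $\varepsilon$ and the error in Lemma 1 each contribute at most a polynomial multiple of $1/\lambda=r^2$ per call. Facts 2–4 hold with polynomial constants on neighborhoods of inverse-polynomial radius. So at calls $t\ne t_l$, a displacement of order $r$ from $q_l$ or from $n(t-1)p$ changes the skeleton's increment by at most a polynomial multiple of $r^2$. At call $t_l$, the skeleton has a polynomial Lipschitz constant.

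Hence there is a polynomial $P\ge1$ such that, whenever $r\le1/P$ and $\mathcal E_{t-1}\le r$,
$$\mathcal E_t\le\begin{cases}\mathcal E_{t-1}+Pr^2&t\ne t_l,\\ P\,\mathcal E_{t-1}+Pr^2&t=t_l.\end{cases}$$
We may assume that $P$ also bounds $\|y_l\|$ plus the total contribution of the frozen branches after call $T$. Take $r=1/(4P^2T)$. The error is multiplied at only one call, so induction gives $\mathcal E_t\le P^2Tr^2=r/4$. Also $P/R=Pr^6\le r/4$.

The map (6) therefore preserves the product of the balls $\|\zeta_l\|\le r$, and its fixed point gives an exact patch. Since $\lambda$ is polynomial, so are the entries in Lemma 1. ∎

## Appendix C: Proof of Theorem 5

Let $x_1,\dots,x_N$ be the query embeddings, lying in the two-dimensional subspace $\Pi$, and put $\omega_i=\nu(x_i)$. Without context, the attention sublayer returns $v_i=x_i+\omega_i$. So $z_i=\nu(v_i)$ is a positive multiple of $x_i$. The $z_i$ thus lie in $\Pi$ and satisfy the hypothesis of Theorem 2.

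*Contexts reach an open set of targets.* The normalized context embeddings $c_1,\dots,c_n$ range freely over the open unit ball. With context, the attention sublayer returns
$$
x_i+\frac{\exp(\|\omega_i\|^2)\,\omega_i+P_i}{\exp(\|\omega_i\|^2)+Q_i},\qquad (P_i,Q_i)=\sum_{l=1}^n\exp(\omega_i\cdot c_l)\,(c_l,1). \tag{7}
$$
Define $\Psi(c)=\big(\exp(\omega_i\cdot c)\,(c,1)\big)_i\in\mathbb R^{N(d+1)}$. The $\omega_i$ are distinct and nonzero, and exponentials with distinct exponents are linearly independent over the polynomials. So no nonzero linear functional of $\Psi$ is constant on the ball. Consequently the ranges of the derivatives $D\Psi(c)$ span $\mathbb R^{N(d+1)}$, and some $n=N(d+1)$ points suffice to span it.

At those points, the map $(c_l)_l\mapsto\sum_l\Psi(c_l)=(P_i,Q_i)_i$ is a submersion. The map from $(P_i,Q_i)_i$ to the vectors in (7) is also a submersion, as varying the $P_i$ shows. The MLP sublayer is the identity plus a contraction, and hence a homeomorphism. So the targets $(y_i)_i$ produced by contexts of length $n$ include an open subset of $\mathbb R^{Nd}$.

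*Small patches reach a null set.* Fix a set $S$ of $k$ neurons. Any patch to $S$ gives outputs of the form
$$v_i+\sum_{j\notin S}w_j\,\sigma(g_j\cdot z_i)(u_j\cdot z_i)+\sum_{j\in S}w_j'\,\sigma(g_j'\cdot z_i)(u_j'\cdot z_i).$$
Only the last sum varies. As a $d\times N$ matrix it has rank at most $k$, so its possible values form a Lebesgue null set if $k<\min(N,d)$.

The sum depends on $g_j',u_j'$ only through their projections onto $\Pi$. It is therefore a locally Lipschitz function of $k(d+4)$ real numbers, and its values also form a null set if $k(d+4)<Nd$.

There are finitely many sets $S$, and finitely many null sets cannot cover an open set. So some context requires both $k\ge\min(N,d)$ and $k\ge Nd/(d+4)$. ∎
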